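# Convergence of BDRS Is Undecidable for Matrix Scaling and Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman Douglas–Rachford splitting method (BDRS) is known to fail for matrix scaling by entering or approaching a cycle. We prove that no algorithm can recognize all of its failures. For one fixed size, it is undecidable whether BDRS converges on a given positive square integer matrix, even with uniform marginals and the all-one auxiliary initialization. For every fixed algorithm parameter, convergence is also undecidable for assignment problems with two cost values, started from the uniform plan. Both results rest on a universality theorem: every smooth map is approximated, with two derivatives, by an iterate of BDRS for suitable positive data. This theorem also gives an open set of data on which BDRS is chaotic. The proofs use no computer assistance.

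## 1 The Splitting Method for Optimal Transport

Let $C\in\mathbb R^{m\times n}$, and let $r$ and $c$ be positive probability vectors. The optimal transport problem minimizes $\langle C,X\rangle$ over the *feasible* matrices, those with $X\ge0$, $X\mathbf 1=r$ and $X^\top\mathbf 1=c$. For this problem and the entropy kernel, the method of Ma, Xiao and Zhao [12] reads

$$
\text{(BDRS-OT)}\quad u^k=\frac{r}{(X^k\odot H)v^{k-1}},\quad v^k=\frac{c}{(X^k\odot H)^\top u^k},\quad X^{k+1}=\operatorname{diag}(u^k)(X^k\odot H)\operatorname{diag}(v^k).
$$

Here $H=e^{-C/\eta}$ with $\eta>0$, and $X^0$ and $v^{-1}$ are positive. The product $\odot$, quotients, powers and exponentials of arrays act entrywise. We call $v^{-1}=\mathbf 1$ the *standard initialization*.

Chin and Schiffer [3] identified this iteration with the IPOT method [16] with one inner step. Hou and Toh [6] proved that it converges from a positive feasible $X^0$ and the standard initialization when $\eta$ is large enough in terms of the data.

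We use the second-order form found in [10, 3]. Write $X^0=K\operatorname{diag}(q^0)$, and set $q^{-1}=q^0/v^{-1}$, $q^{k+1}=q^k\odot v^k$ and $K_k=K\odot H^{k+1}$. With the Sinkhorn map $S_K(z)=c/(K^\top(r/(Kz)))$, substitution gives

$$
z^k=\frac{(q^k)^2}{q^{k-1}},\qquad q^{k+1}=S_{K_k}(z^k),\qquad X^{k+1}=\operatorname{diag}\Big(\frac r{K_kz^k}\Big)K_k\operatorname{diag}(q^{k+1}).\tag{1.1}
$$

## 2 The Matrix Scaling Case

For $C=0$ we have $K_k=K$, and the iteration is called (BDRS-MS). It seeks a feasible diagonal scaling of the positive matrix $M=X^0$.

Ma [10] proved convergence when all cross-ratios $M_{ij}M_{i'j'}/(M_{ij'}M_{i'j})$ are below $7+4\sqrt3$. In [11] he gave a $36\times6$ counterexample with a six-cycle and lifted it to optimal transport. Lemley [8] raised the cross-ratio bound to $43$ and proved convergence when $\min(m,n)\le2$. He also found attracting cycles, and hence open sets of counterexamples, for all $m,n\ge3$ with $(m,n)\ne(3,3)$. These counterexamples enter or approach a cycle, use a specially chosen $v^{-1}$, and are certified by machine computation.

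Both [11] and [8] ask when BDRS converges. We prove three results, the last two of which show that no algorithm answers this question for every run.

* (BDRS-MS) approximates every smooth map (Theorem 3.4). In particular, it is chaotic on an open set of data (Corollary 3.5).
* Its convergence is undecidable for square integer matrices of one fixed size, with uniform marginals and the standard initialization (Theorem 4.4). No system of finite certificates covers all counterexamples (Corollary 4.5).
* Convergence of (BDRS-OT) is undecidable for assignment problems with $X^0=rc^\top$ and the standard initialization (Theorem 5.1).

The route from universality to undecidability was taken by Tao [15] for potential wells and by Andrade, Frongillo and Piliouras [1] for replicator dynamics. Analytic systems with noncomputable basins, and Turing complete analytic maps of a sphere, appear in [5] and [2]. From [11] we take the use of symmetry and of interpolation conditions that are linear in the row masses.

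We first fix coordinates. Multiplying $r$, $c$ or $z$ by a scalar multiplies $S_K(z)$ by a scalar. We may therefore construct unnormalized marginals, single out a column $o$, and normalize $q_o^k=z_o^k=1$. Put $x^k=(\log q_j^k)_{j\ne o}$, and let $F$ be the Sinkhorn map in these coordinates. Then (BDRS-MS) becomes

$$
y^k=2x^k-x^{k-1},\qquad x^{k+1}=F(y^k).
$$

Its *state* is $s^k=(x^{k-1},x^k)$, and we write $s^{k+1}=G(s^k)$. Since $S_K$ is monotone and homogeneous, $G$ is globally Lipschitz.

By Sinkhorn's theorem [14], exactly one positive scaling $X^\star=\operatorname{diag}(p)K\operatorname{diag}(q)$ is feasible, and $q$ is unique up to a scalar. Thus $F$ has a unique fixed point $x^\star$. We set $s^\star=(x^\star,x^\star)$.

**Lemma 2.1.** *Let (1.1) hold with positive matrices $K_k\to K>0$.*

1. *$X^k$ converges if and only if $x^k\to x^\star$, and the limit is then $X^\star$.*
2. *If $x^\star$ is not a limit point of $x^k$, then no limit point of $X^k$ is feasible.*
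3. *If all $K_k$ equal $K$, $k\ge1$ and $|x^k-x^\star|\ge\delta>0$, then $\|X^k\mathbf 1-r\|_\infty$ has a positive lower bound depending only on $K,r,c,\delta$.*

*Proof.* For $k\ge1$, the matrix $X^k=\operatorname{diag}(p^k)K_{k-1}\operatorname{diag}(q^k)$ has column sums $c$. By (1.1), the ratios $p_i^k/p_{i'}^k$ and $q_j^k/q_{j'}^k$ are bounded independently of $k$ and of the initial state. So the normalized pairs $(p^k,q^k)$ lie in a compact set of positive vectors. Parts 2 and 3 now follow from uniqueness.

A positive scaling of $K$ determines its normalized column scaling. Hence, if $X^k$ converges, then $x^k$ converges, necessarily to a fixed point of $F$. The converse follows from (1.1). $\square$

The next lemma removes the need for special marginals and a special $v^{-1}$. Copying rows and columns is also used in [8, Lemma 4.5]. Here we give the copies unequal initial scalings.

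Let $r,c$ be rational probability vectors, and choose $\hat n$ so that all $\hat nr_i$ and $\hat nc_j/2$ are integers. Form the $\hat n\times\hat n$ matrix $\hat K$ by replacing $K_{ij}$ with an $\hat nr_i\times\hat nc_j$ block of entries $K_{ij}/c_j$. For positive $q',q''\in\mathbb R^n$, let $\hat q^0$ equal $q'_j$ on half of block $j$ and $q''_j$ on the other half.

**Lemma 2.2.** *Run (BDRS-MS) on $M=\hat K\operatorname{diag}(\hat q^0)$ with uniform marginals and the standard initialization. For $k\ge1$, the vector $\hat q^k$ equals $q_j^k$ on block $j$, where $q^k$ is the run for $(K,r,c)$ with*

$$
z^0=\frac{q'+q''}2,\qquad q^0=\frac{2q'\odot q''}{q'+q''}.\tag{2.1}
$$

*Every initial state arises from some $q',q''$.*

*Proof.* Let $\bar z$ be the vector of block averages of $\hat z$. Then $\hat K\hat z$ equals $\hat n(K\bar z)_i$ on row block $i$, and so

$$
S_{\hat K}(\hat z)=S_K(\bar z)_j\quad\text{on column block }j.\tag{2.2}
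$$

The block averages of $\hat z^0=\hat q^0$ are $z^0$, and those of $\hat z^1=(\hat q^1)^2/\hat q^0$ are $(q^1)^2/q^0$. Induction gives the first claim. Given any state, multiply $z^0$ by a scalar so that $z^0>q^0$, and take $q',q''=z^0\pm\sqrt{z^0\odot(z^0-q^0)}$. $\square$

## 3 Simulating an Arbitrary Smooth Map by (BDRS-MS)

We arrange the columns in a ring of layers and let a large spike in $z^k$ travel around the ring. The spike enlarges the denominators $(Kz^k)_i$ of most rows and thereby switches those rows off. The remaining rows perform additions, while the extrapolation $(q^k)^2/q^{k-1}$ performs squaring and division. These operations suffice to approximate any smooth map.

### 3.1 Approximating the map by a network

A *network* has $N\ge8$ disjoint finite layers $\mathcal L_\ell$, $\ell\in\mathbb Z_N$, evaluated in cyclic order. Each layer has one *clock* $\kappa_\ell$, and its other nodes are *registers*. The registers of $\mathcal L_0$ are $1,\dots,d$. Put $Y_o=1$. A register $j\in\mathcal L_\ell$ receives the value

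$$
Y_j=\mathrm{num}_j^2/\mathrm{den}_j.\tag{3.1}
$$

Here $\mathrm{num}_j$ is a nonempty sum of terms $\omega Y_{j'}$, with *weight* $\omega>0$ and *source* $j'$ either $o$ or a register of $\mathcal L_{\ell-1}$. The sum $\mathrm{den}_j$ has the same form with $\mathcal L_{\ell-2}$ in place of $\mathcal L_{\ell-1}$.

For clocks we fix $\mathrm{den}=1$ and $\mathrm{num}=3/16$, except that $\mathrm{num}_{\kappa_1}=3/16+Y_1/16$. Their values are

$$
Y_{\kappa_\ell}=(\mathrm{num}_{\kappa_\ell}+Y_{\kappa_{\ell-1}})^2.\tag{3.2}
$$

**Lemma 3.1.** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be smooth with compact support. For each integer $R\ge1$ there is a network with $N=16Rd+4$ and $\mathrm{den}_j=1$ on $\mathcal L_1$ that has the following properties. Started from $Y_i=e^{\xi_i}$, it returns $e^{\Phi^R(\xi)}$ to $\mathcal L_0$ after one round, where $\Phi^R\to\Phi$ in $C^2$ on compact sets as $R\to\infty$. For each $i$, every intermediate layer contains one of $Y_i^{\pm1},Y_i^{\pm2}$.*

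*Proof.* Put $E_i=Y_i^{-4}$. For a word $w$ in the letters $1,\dots,d$, let $E^w$ be the corresponding monomial. The empty word gives $Y_o$. Suppose that layer $4t$ holds the $Y_i$ and the $E^w$ for all words of length at most $t$, as is true for $t=0$. Using (3.1), we can place the following values.

| Layer | Values |
|---|---|
| $4t+1$ | $Y_i^2$ |
| $4t+2$ | $1/Y_i$ and $1/E^w$ |
| $4t+3$ | $Y_i^{-2}$ |
| $4t+4$ | $Y_i$, $E^w$, and $E^{iw}=(Y_i^{-2})^2/(1/E^w)$ for $w$ of length $t$ |

Continue until $t=4Rd$.

As a function of the variables $E_l/(1+E_l)$, each $e^{\Phi_i}$ extends to a smooth positive function $\psi_i$ on $[0,1]^d$. Its tensor Bernstein polynomial of degree $4R$ is $U_i/V^4$, where

$$
U_i=\sum_{\nu\in\{0,\dots,4R\}^d}\psi_i\Big(\frac\nu{4R}\Big)\prod_l\binom{4R}{\nu_l}E_l^{\nu_l},\qquad V=\prod_l(1+E_l)^R.
$$

Bernstein polynomials of a smooth function converge with all derivatives, since each derivative is a Bernstein average of difference quotients (see [9]).

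Divide each coefficient of $U_i$ and $V$ equally among the words representing its monomial. Place $1/U_i$ and $1/V$ in layer $4t+2$, then $V^{-2}$ in layer $4t+3$, and finally $U_i/V^4$ in layer $4t+4=N$. Keep the powers of $Y_i$ in layers $4t+1,\dots,4t+3$ as in the table. $\square$

### 3.2 Turning the network into a matrix

Let $T$ be a large integer. The columns are $o$ and the nodes of the network. Set $c_o=T^{100}$ and $c_j=1$ otherwise.

At time $k$, a node $j\in\mathcal L_\ell$ is in *phase* $\varphi=k-\ell\in\mathbb Z_N$. The following table defines $h_j(\varphi)$ and lists $h'_j(\varphi)=2h_j(\varphi)-h_j(\varphi-1)$. Where clocks and registers differ, the register value is in parentheses.

| $\varphi$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | other |
|---|---|---|---|---|---|---|
| $h_j$ | $0$ | $0\ (1)$ | $60\ (59)$ | $60$ | $20$ | $20$ |
| $h'_j$ | $-20$ | $0\ (2)$ | $120\ (117)$ | $60\ (61)$ | $-20$ | $20$ |

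Define rescaled variables $W^k,Y^k$ by

$$
q_j^k=T^{h_j(\varphi)}/W_j^k,\qquad z_j^k=T^{h'_j(\varphi)}/Y_j^k.
$$

Then $Y^{k+1}=(W^{k+1})^2/W^k$ exactly. Below, $\mathbf e_j$ is the unit row vector of column $j$.

**Two global rows.** The *ground row* is $\mathbf e_o+T^{-200}\mathbf 1^\top$, with mass $T^{100}$. The *master row* is $\mathbf e_o+T^{-60}\sum_{j\ne o}\mathbf e_j$, with mass $T^{60}$.

**Rows for each node.** A node $j\in\mathcal L_\ell$ receives rows for each phase $\theta\ne0$. For $\theta=-2$ it receives one row for each term $\omega Y_{j'}$ of $\mathrm{den}_j$, and for $\theta=-1$ one for each term of $\mathrm{num}_j$. For every other $\theta\neq0$ it receives one row, with $\omega=1$ and $j'=o$. Such a row has mass $\omega T^D$ and equals

$$
T^{-b}\mathbf e_{j'}+T^{-D-h_j(\theta+1)}\mathbf e_j+\sum_{\varphi\ne\theta}T^{\sigma(\varphi)-120}\mathbf e_{\kappa_{\ell+\varphi}}+T^{-1}\mathbf e_o+T^{-200}\mathbf 1^\top.\tag{3.3}
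$$

Here $b=0$ if $j'=o$, and $b=117$ otherwise. We set $\sigma(\theta)=0$. The exponent $D$ and the values $\sigma(\varphi)$ for $\varphi\ne\theta$ are as follows.

| $\theta$ | $D$ | $\sigma(-2)$ | $\sigma(-1),\ \sigma(0)$ | other $\sigma(\varphi)$ |
|---|---|---|---|---|
| $1,\dots,N-4$ | $42$ | $30$ | $45$ | $15$ |
| $-3$ | $21$ | $35$ | $70$ | $35$ |
| $-2,\ -1$ | $-19$ | $35$ | $70$ | $35$ |

These rows and masses form $K$ and $r$. The weights enter only $r$.

The two tables give five inequalities:

$$
\begin{aligned}
&h'_j(\theta)-h_j(\theta+1)<D, &&\text{(3.4a)}\\
&\sigma(\theta-1)<60,\quad \sigma(\varphi)<100, &&\text{(3.4b)}\\
&h_j(\varphi+1)-h_j(\theta+1)<\sigma(\varphi)\quad(\varphi\ne\theta), &&\text{(3.4c)}\\
&D<60,\quad D+\sigma(\varphi)-\sigma(\varphi-1)<60, &&\text{(3.4d)}\\
&D+\sigma(\varphi)<100. &&\text{(3.4e)}
\end{aligned}
$$

Indeed, for the three lines of the second table, the left side of (3.4a) is at most $41$, $20$ and $-20$. The increments of $\sigma$ are at most $15$, $35$ and $70$. For (3.4c), note that $h_j(\varphi+1)\le20$ unless $\varphi\in\{-1,0\}$, and that $h_j(\theta+1)=20$ on the first line.

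**Lemma 3.2.** *As $T\to\infty$, the map $Y^k\mapsto W^{k+1}$ converges, with all derivatives and uniformly on compact subsets of the positive orthant, to*

$$
W_j^{k+1}=\begin{cases}\mathrm{den}_j,&j\in\mathcal L_{k+2},\\ \mathrm{num}_j,&j\text{ a register of }\mathcal L_{k+1},\\ \mathrm{num}_j+Y^k_{\kappa_k},&j=\kappa_{k+1},\\ Y^k_{\kappa_k},&j\in\mathcal L_k,\\ 1,&\text{otherwise.}\end{cases}
$$

*Here $\mathrm{num}_j$ and $\mathrm{den}_j$ are evaluated at the entries of $Y^k$ in $\mathcal L_k$. Thus the limiting iteration evaluates (3.1) and (3.2).*

*Proof.* Put $\Sigma_j=\sum_ir_iK_{ij}/(Kz^k)_i$. The ground row contributes $T^{100}(1+O(1/T))$ to $\Sigma_o$. Every other row contributes at most its mass, which is $O(T^{60})$. Hence, for a node $j$ in phase $\varphi$,

$$
W_j^{k+1}=T^{h_j(\varphi+1)}\Sigma_j\,c_o/\Sigma_o=T^{h_j(\varphi+1)}\Sigma_j\,(1+O(1/T)).
$$

The ground row contributes $O(T^{-40})$ to $W_j^{k+1}$. The master row contributes $T^{h_j(\varphi+1)-60}(Y^k_{\kappa_k}+O(1/T))$. This has a nonzero limit exactly when $j\in\mathcal L_k$ or $j=\kappa_{k+1}$.

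Now take a row $i$ of the form (3.3), and let $\varphi'=k-\ell$. If $\varphi'=\theta$, then (3.4a) and (3.4b) give $(Kz^k)_i=1/Y^k_{j'}+O(1/T)$. Here we use that $h'$ equals $60$ for a clock in phase $1$ and is at most $20$ for a clock in any other nonzero phase. If $\varphi'\ne\theta$, then $(Kz^k)_i\ge T^{\sigma(\varphi')}/Y^k_{\kappa_k}$. In both cases

$$
r_i/(Kz^k)_i=O(T^{D-\sigma(\varphi')}).
$$

We go through the terms of (3.3) outside column $o$.

* The term in $\mathbf e_j$ contributes $\omega Y^k_{j'}+O(1/T)$ to $W_j^{k+1}$ if $\varphi'=\theta$. Otherwise it contributes $O(1/T)$, by (3.4c).
* The clock term with index $\varphi$ contributes to its column with exponent at most $D+\sigma(\varphi)-120-\sigma(\varphi')+h_\kappa(\varphi'-\varphi+1)$. The last summand is $60$ if $\varphi'\in\{\varphi,\varphi-1\}$ and at most $20$ otherwise. The exponent is negative by (3.4d) and (3.4e), respectively.
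* A register source contributes $O(T^{42-117+60})$, and the last term contributes $O(T^{42-200+60})$.

Adding these contributions gives the stated limit. After the leading power of $T$ is factored out of its denominator, each contribution is a nonpositive integer power of $T$ times a function that is smooth in $(1/T,Y^k)$ up to $1/T=0$. Therefore the derivatives converge as well. $\square$

### 3.3 Stopping the clock

If the spike becomes too weak, it dies out and the run converges. We call $s^\star$ *attracting* if $DG(s^\star)$ has spectral radius below one.

**Lemma 3.3.** *There is a constant $C_1$, independent of $T$, such that the following holds for large $T$. The point $s^\star$ is attracting and is bounded independently of $T$. A run converges to $s^\star$ if, for some $k\ge1$,*

$$
\|z^{k-1}\|_1\le T^{121},\qquad\|z^k\|_1\le T^{120}/(2C_1).
$$

*Proof.* For $j\ne o$ we always have $\Sigma_j\le\sum_ir_iK_{ij}/K_{io}\le C_0$, with $C_0\ge2$ independent of $T$. This follows from (3.3), (3.4e) and $h_j\ge0$. In a row with a register source, $K_{io}$ is only of order $T^{-1}$, but there $h_j(\theta+1)\ge1$.

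If $\|z^k\|_1\le T^{121}$, then $\Sigma_o/c_o\in[1/2,2]$. Bounding $\Sigma_j$ from below by the master row, we obtain

$$
\frac1{2C_0}\le q_j^{k+1}\le2\big(1+T^{-60}\|z^k\|_1\big).
$$

With $C_1=16nC_0$, the hypotheses therefore give

$$
\|z^{k+1}\|_1\le C_1\big(1+T^{-120}\|z^k\|_1^2\big)\le C_1+\tfrac12\|z^k\|_1.
$$

So the hypotheses persist, and eventually all entries of $q^k$ lie in $[1/(2C_0),4]$.

Now restrict $z$ to a compact set of positive vectors independent of $T$, and let $T\to\infty$. Rows with $D=-19$ contribute at most $r_i/z_j\to0$ to $\Sigma_j$. Every other row has $(Kz)_i\to1$. Among those, only the master row and the row of $j$ with $\theta=-3$ contribute in the limit, and each contributes $1$.

As in Lemma 3.2, the derivatives converge too. So $F$ tends to the constant $-(\log2)\mathbf 1$ in $C^1$ on compact sets. Hence $x^\star$ tends to that constant, $DF(x^\star)\to0$, and $s^\star$ is attracting. For large $T$ the run eventually satisfies

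$$
|x^{k+1}-x^\star|\le\tfrac1{10}\big(2|x^k-x^\star|+|x^{k-1}-x^\star|\big),
$$

so it converges. $\square$

### 3.4 The complete construction

The $C^2$ norm below is the largest of the suprema of the Euclidean norm of a map and the operator norms of its first two derivatives.

**Theorem 3.4 (Universality).** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be smooth, and let $0<\delta<1$. There are positive data $K,r,c$ with $K,c$ rational, an integer $N$, and affine coordinates $s=(\xi,\zeta)$ on the state space with $\xi\in\mathbb R^d$, such that the following hold on the closed unit ball $B$.*

* *(a) The map $\Psi=G^N$ satisfies $\|\Psi-\tilde\Phi\|_{C^2(B)}<\delta$, where $\tilde\Phi(\xi,\zeta)=(\Phi(\xi),0)$.*
* *(b) For runs started at $s,s'\in B$ and $0\le k,k'<N$, we have $x^k(s)\ne x^\star$. Moreover, $y^k(s)=y^{k'}(s')$ only if $k=k'$ and $|\xi-\xi'|<\delta$.*
* *(c) The point $s^\star$ is attracting, and every run started in $B$ with $\Phi_1(\xi)\ge4$ converges to it.*

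*The construction also has two further properties, which can be combined.*

* *(d) If $\Phi$ commutes with a group $\Gamma$ of permutations of $\xi_2,\dots,\xi_d$, then $\Gamma$ permutes the rows and columns, fixing $o$ and preserving $K,r,c$. It acts on $\xi$ as given and permutes the entries of $\zeta$.*
* *(e) If $\Phi$ depends smoothly on a parameter in a compact cube, then only $r$ depends on that parameter, and it does so continuously.*

*Proof.* Multiply $\Phi$ by a radial cutoff equal to one near the unit ball. Take the network of Lemma 3.1 and the data of Section 3.2.

A state at a time divisible by $N$ is described by $(\log W,\log Y)$. For a large integer $A$, use the following four groups of coordinates, of which the last three form $\zeta$:

1. $\xi_i=\log Y_i$ for $1\le i\le d$;
2. $\zeta_0=\log(16Y_{\kappa_0})$;
3. $A\log W_j$ for $j\in\mathcal L_1$;
4. $A^{-1}$ times each remaining entry of $\log W$ and $\log Y$.

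By Lemma 3.2, $\Psi$ has a limit in $C^2(B)$ as $T\to\infty$. This limit does not depend on the fourth group, and it returns zero in the third. As $A\to\infty$, it therefore tends in $C^2(B)$ to

$$
\Big(\Phi^R(\xi),\ \log\Big(16\,\chi^N\Big(\frac{e^{\zeta_0}+e^{\xi_1}}{16}\Big)\Big),\ 0,\ 0\Big),\qquad\chi(Y)=\Big(\frac3{16}+Y\Big)^2,
$$

where $\chi^N$ is the $N$th iterate. The map $\chi$ sends the closed complex disc of radius $1/2$ into its interior and fixes $1/16$. So $\chi^N\to1/16$, with all derivatives, on $[0,e/8]$. Choosing $R$, then $A$, then $T$ large proves (a).

For (b), all $W^k_j$ and $Y^k_j$ with $k<N$ are bounded above and away from zero independently of $T$. Thus $q^k_{\kappa_k}$ has order $T^{60}$, whereas $x^\star$ is bounded. The largest entry of $z^k$ lies in column $\kappa_k$, which determines $k$. The powers of $Y_i$ stored in $\mathcal L_k$ then determine $\xi$, up to an error that is small for large $A$ and $T$.

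For (c), the limiting iteration has $Y_1\ge e^3>16$ after one round. By (3.2), the next clock value exceeds $1$, and each later one exceeds its predecessor by at least $3/8$. After a number of steps independent of $T$ and of the starting point, the clock value exceeds $4C_1$. Since $\|z^k\|_1=T^{120}/Y^k_{\kappa_k}+O(T^{117})$ up to that time, Lemma 3.3 applies for large $T$.

For (d), let $\Gamma$ permute the letters in Lemma 3.1 and fix the clocks. All later steps respect this action. For (e), only the weights depend on $\Phi$. They are positive and continuous in the parameter, and all estimates above are uniform on the cube. $\square$

By compactness, (a)–(c) survive small changes of the data and the addition of finitely many fixed rows with small masses. In (e), this holds uniformly in the parameter.

**Corollary 3.5.** *There is a nonempty open set of data $(M,r,c,v^{-1})$ on which (BDRS-MS) does not converge and $\|DG^k(s^0)\|$ grows exponentially in $k$. None of these runs approaches an attracting cycle.*

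*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\Phi(\xi)=\xi^2/(2|\xi|^2)$ for $1/4\le|\xi|\le3/4$. For small $\delta$, the map $\Psi$ sends $\{1/4\le|\xi|\le3/4,\ |\zeta|\le1/2\}$ into its interior. Runs started there do not converge, by (b) and Lemma 2.1.

In the coordinates $(\arg\xi;\ |\xi|,\zeta)$, the derivative of $\Psi$ is $\operatorname{diag}(2,0)+O(\delta)$. It preserves the cone of vectors whose angular component is at least as large as the rest, and it expands that component by at least $3/2$. All of this persists for nearby data. $\square$

## 4 Undecidability for (BDRS-MS)

A computation may need unbounded memory, while Theorem 3.4 has a fixed error $\delta$. We store two counters as exponentially small deviations from symmetry. Symmetry then turns absolute errors into relative errors. If finitely many multipliers are exact, the relative errors do not accumulate.

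### 4.1 A smooth map that runs a counter machine

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer $\nu$ by the first fraction that gives an integer, and it stops if there is none. By Conway [4], there is a program for which the set $\mathcal H$ of inputs on which it stops is undecidable. Fix this program, and let $P$ be the product of its reduced denominators. For $0\le i<P$, let $f_i$ be the fraction applied to integers congruent to $i$ modulo $P$, if there is one.

Following Minsky [13], we run the program with two counters $(\alpha,\beta)$. The modes are $*$ and those $i$ for which $f_i$ exists.

| Mode | Rule | Condition | New mode and counters |
|---|---|---|---|
| $*$ | loop | $\alpha\ge P$ | $(*,\ \alpha-P,\ \beta+P)$ |
| $*$ | exit | $\alpha=i<P$ | $(i,\ 0,\ \beta+i)$, or stop if $f_i$ does not exist |
| $i$ | loop | $\beta\ge P$ | $(i,\ \alpha+f_iP,\ \beta-P)$ |
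| $i$ | exit | $\beta=i$ | $(*,\ \alpha+f_ii,\ 0)$ |

The counter being tested is *active*, and the other is *passive*. With $i=\nu\bmod P$, the machine goes from $(*,\nu,0)$ through $(i,0,\nu)$ to $(*,f_i\nu,0)$, provided $f_i$ exists. So it stops from $(*,\nu,0)$ exactly when $\nu\in\mathcal H$.

Take $d=5$. Let $\Gamma$ be generated by the swap $\gamma_a$ of $\xi_2,\xi_3$ and the swap $\gamma_b$ of $\xi_4,\xi_5$. Put $a=(\xi_2-\xi_3)/\sqrt2$ and $b=(\xi_4-\xi_5)/\sqrt2$. Our map $\Phi$ will ignore the two corresponding normalized sums and return zero for them, so we count them as part of $\zeta$.

Choose distinct rationals $\pi_\mu\in[0,1/4]$ for the modes $\mu$, and let $\varrho$ be a third of their least distance. As is customary in simulations by piecewise linear maps (see [7]), we store counters as negative powers. The configuration $(\mu,\alpha,\beta)$ is encoded by

$$
(\xi_1,a,b)=(\pi_\mu,\ 2^{-\alpha-2},\ 2^{-\beta-2}).
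$$

Each rule of mode $\mu$ has a *region* in the variables $(\xi_1,a,b)$. There $|\xi_1-\pi_\mu|\le\varrho$, and the passive coordinate has modulus at most $2^{-5/3}$. For a loop, the active coordinate has modulus at most $2^{-P-5/3}$. For an exit with value $i$, its modulus lies in $[2^{-i-7/3},2^{-i-5/3}]$. These regions are compact, disjoint and $\Gamma$-invariant.

If a rule leads to mode $\mu'$ and adds $(\Delta_a,\Delta_b)$ to the counters, define on its region

$$
\Phi=(\pi_{\mu'},\ 2^{-\Delta_a}a,\ 2^{-\Delta_b}b),
$$

except that an exit *resets* the active coordinate to $1/4$ times its sign. On a stopping region put $\Phi=(4,0,0)$. Invariant cutoffs with disjoint supports extend $\Phi$ to a smooth map commuting with $\Gamma$. Let $\lambda_{\mu,a}$ and $\lambda_{\mu,b}$ denote the two factors in the loop of mode $\mu$.

Now let $\Gamma$ act orthogonally on $\zeta$, and let $\Psi$ be any map commuting with $\Gamma$ such that $\|\Psi-\tilde\Phi\|_{C^2(B)}<\delta$. In this subsection, $\delta$ is small and the implied constants depend only on $\Phi$, not on the dimension of $\zeta$.

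On the $\Gamma$-fixed subspace, $\tilde\Phi$ is constant within distance $\varrho$ of $(\pi_\mu,0,0,0)$. So $\Psi$ is a contraction of that ball and has a unique fixed point $s_\mu$ there, within $\delta$ of its center.

Write $s_a=(s-\gamma_as)/2$ for the $\gamma_a$-odd part of $s$, and define $s_b$ likewise. The restriction of $D\Psi(s_\mu)$ to the $\gamma_a$-odd subspace is within $\delta$ of $\lambda_{\mu,a}$ times the orthogonal projection on the $a$-axis. It therefore has one simple real eigenvalue $\Lambda_{\mu,a}$ within $\delta$ of $\lambda_{\mu,a}$, and its other eigenvalues have modulus at most $\delta$. The corresponding left and right eigenvectors can be chosen within $O(\delta)$ of the unit vector of the $a$-axis. Define $\Lambda_{\mu,b}$ likewise. We call $\Psi$ *calibrated* if $\Lambda=\lambda$ for all modes and both counters.

An *$\varepsilon$-orbit of $\Psi$ from $s$* is a sequence with $|s^0-s|\le\varepsilon$ and $|s^{t+1}-\Psi(s^t)|\le\varepsilon^{t+2}$ for $t\ge0$. Put $s[\nu]=(\pi_*,2^{-\nu-2},1/4,0)$.

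**Lemma 4.1.** *There are $\delta,\varepsilon_0>0$ such that the following holds for every calibrated $\Psi$ as above. If $\varepsilon\le2^{-\nu}\varepsilon_0$, then every $\varepsilon$-orbit from $s[\nu]$ stays in $B$ when $\nu\notin\mathcal H$, and reaches a point of $B$ with $\Phi_1=4$ when $\nu\in\mathcal H$.*

*Proof.* Say that $s\in B$ *represents* $(\mu,\alpha,\beta)$ with errors $\vartheta_a,\vartheta_b\in[-1/3,1/3]$ if

$$
|\xi_1-\pi_\mu|\le\varrho,\quad a=2^{-\alpha-2+\vartheta_a},\quad b=2^{-\beta-2+\vartheta_b},\quad|s_a|\le2a,\quad|s_b|\le2b.
$$

Such a point lies in the region of the applicable rule. We show by induction that, until the machine stops, $s^t$ represents its $t$-th configuration with errors $O(\delta)$, uniformly in $t$.

Let $\Delta$ be the largest counter increment, and set $\varepsilon_0=\delta2^{-\Delta-3}$. Then the claim holds at $t=0$. After $t$ steps the counters are at most $\nu+\Delta t$, so the induction hypothesis gives

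$$
|s^{t+1}-\Psi(s^t)|\le\delta2^{-t}\min(a^t,b^t).\tag{4.1}
$$

We treat the counter $a$. The argument for $b$ is identical.

*One step.* Suppose that the rule multiplies $a$ by $\lambda$. The segment from $s-s_a$ to $s$ lies in $B$ and in the region of the rule. Since $\Psi(s-s_a)$ is fixed by $\gamma_a$,

$$
\Psi(s)_a=\int_0^1\big(D\Psi(s-\tau s_a)\,s_a\big)_a\,d\tau.\tag{4.2}
$$

By (4.1) and (4.2), $a^{t+1}=\lambda a^t(1+O(\delta))$, and the rest of $s_a^{t+1}$ has norm $O(\delta a^t)$.

If instead the rule resets $a$, then $a^{t+1}=1/4+O(\delta)$, and the rest of $s_a^{t+1}$ is $O(\delta)$. In both cases $|s_a^{t+1}|\le2a^{t+1}$. Also $(\xi_1,\zeta)$ is within $2\delta$ of $(\pi_{\mu'},0)$, so $s^{t+1}\in B$. Thus one step changes $\vartheta_a$ by $O(\delta)$, and a reset makes it $O(\delta)$.

*Consecutive loops.* Suppose that the loop of mode $\mu$ is applied at all times in an interval $I$. By the one-step estimate, the active coordinate is multiplied by at least $3/2$ at each step, and the passive one by at most $2/3$. Hence $\sum_{t\in I}(a^t+b^t)\le6$.

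The $(\xi_1,\zeta)$ components of $\tilde\Phi$ are constant on the convex loop region. So those components of $s^{t+1}-s_\mu$ have norm at most $\delta|s^t-s_\mu|+\delta2^{-t}$. Summing gives

$$
(1-\delta)\sum_{t\in I}|s^t-s_\mu|\le8+2\delta.\tag{4.3}
$$

On the loop region $D^2\tilde\Phi=0$. The derivative in (4.2) therefore differs from $D\Psi(s_\mu)$ by at most $\delta|s-s_\mu|$. Let $l$ be the left eigenvector for $\Lambda_{\mu,a}=\lambda_{\mu,a}$. Then $l\cdot s_a^t=a^t(1+O(\delta))$, and

$$
l\cdot s_a^{t+1}=\lambda_{\mu,a}\,(l\cdot s_a^t)\big(1+O(\delta|s^t-s_\mu|)+O(\delta2^{-t})\big).
$$

By (4.3), the product of the last factors over $I$ is $1+O(\delta)$. So the entire sequence of loops changes $\vartheta_a$ by $O(\delta)$, whatever its length.

*Conclusion.* Each counter is reset at every second exit. Since its last reset, or since the start, it has passed through at most two sequences of loops and one exit. Its error is therefore $O(\delta)$, which is below $1/3$ for small $\delta$. This closes the induction. $\square$

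### 4.2 Enforcing exact multipliers by choosing the row masses

**Lemma 4.2.** *For $\Phi$ and $\delta$ as in Lemma 4.1, there are positive rational $K,r,c$ that satisfy Theorem 3.4(a)–(d) and for which $\Psi$ is calibrated.*

*Proof.* Normalize $\sum_ir_i=1$, and define

$$
f_r(y)=\sum_ir_i\log\Big(K_{io}+\sum_{j\ne o}K_{ij}e^{y_j}\Big).
$$

With $g=\nabla f_r(y)$ and $g_o=1-\sum_{j\ne o}g_j$, direct calculation gives

$$
F(y)_j=y_j+\log\frac{c_jg_o}{c_og_j},\qquad DF(y)=I-(\operatorname{diag}(g)-gg^\top)^{-1}\nabla^2f_r(y).\tag{4.4}
$$

*Step 1: interpolation.* Let $y_1,\dots,y_J$ be distinct. We claim that, once finitely many suitable positive rational rows are appended to $K$, the linear map

$$
r\longmapsto\Big(\sum_ir_i,\ \big(\nabla f_r(y_p),\nabla^2f_r(y_p)\big)_{p\le J}\Big)\tag{4.5}
$$

is onto. Here $r$ ranges over all real vectors and the Hessians over symmetric matrices.

Otherwise, there are a number $b_0$ and a linear combination $\mathcal D$ of first and second derivatives at the $y_p$, not both zero, such that

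$$
b_0+\mathcal D\log(1+w\cdot e^y)=0
$$

for every positive rational $w$. By continuity and analyticity this holds for all $w$ near zero. Expanding in powers of $w$ shows that $b_0=0$ and that $\mathcal D$ annihilates every polynomial in $e^y$. Such polynomials attain arbitrary first and second derivatives at distinct points. So $\mathcal D=0$, a contradiction.

Surjectivity is an open condition. Hence one finite set of rows serves a neighborhood of any compact family of tuples of distinct points.

*Step 2: calibration with real masses.* Let $\Phi_\tau$ be obtained by replacing the vector $\lambda$ of loop factors with $\lambda+\tau$, where $\|\tau\|_\infty\le\delta_1$. Choose $\delta_1<\min(\delta/2,\varrho)$ so small that $\|\tilde\Phi_\tau-\tilde\Phi\|_{C^2(B)}<\delta/2$. Apply Theorem 3.4 to this family with accuracy $\delta_1$.

By (b), the points $y^k(s_\mu)$, for all modes $\mu$ and $0\le k<N$, are distinct. They depend continuously on $\tau$. Append a $\Gamma$-invariant set of rows given by Step 1 for this compact family, with equal and sufficiently small masses. Then (a)–(d) persist, and (4.5) is onto at the perturbed points for every $\tau$.

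The vector $\Lambda(\tau)$ of eigenvalues is continuous and satisfies $\|\Lambda(\tau)-\lambda-\tau\|_\infty\le\delta_1$. By Brouwer's theorem, $\tau\mapsto\tau+\lambda-\Lambda(\tau)$ has a fixed point in the cube. At that point $\Lambda(\tau)=\lambda$.

*Step 3: rational masses.* Each $s_\mu$ gives an $N$-periodic sequence $x^k$ fixed by $\Gamma$. The eigenvector for $\Lambda_{\mu,a}$ gives a nonzero sequence with

$$
t^{k+1}=DF(y^k)w^k,\qquad w^k=2t^k-t^{k-1},\qquad t^{k+N}=\lambda_{\mu,a}t^k.\tag{4.6}
$$

This eigenvector is fixed by $\gamma_b$, because the eigenvalue is simple on the $\gamma_a$-odd subspace and the $a$-component is nonzero. So the $t^k$ lie in the subspace $V_a$ of vectors that are odd under $\gamma_a$ and even under $\gamma_b$. The counter $b$ gives a second sequence in the analogous subspace $V_b$, which is orthogonal to $V_a$.

Approximate $x^k$ by a periodic $\Gamma$-fixed sequence $\tilde x^k$ with rational exponentials, and put $\tilde y^k=2\tilde x^k-\tilde x^{k-1}$. Approximate each sequence $t^k$ by a rational sequence $\tilde t^k$ in the same subspace. In doing so, keep the last identity of (4.6), and keep $\tilde w^k=\tilde t^{k+1}=0$ wherever $w^k=0$. This is possible because these constraints are rational and linear.

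By (4.4), the condition $F(\tilde y^k)=\tilde x^{k+1}$ prescribes a rational $\Gamma$-fixed gradient $\tilde g$ at $\tilde y^k$. The first identity of (4.6) then requires of the Hessian $Q$ that

$$
Q\tilde w^k=(\operatorname{diag}(\tilde g)-\tilde g\tilde g^\top)(\tilde w^k-\tilde t^{k+1}),\tag{4.7}
$$

once in $V_a$ and once in $V_b$.

Start with a rational symmetric $Q$ that commutes with $\Gamma$ and is close to $\nabla^2f_r(y^k)$. For each of the two equations with $w=\tilde w^k\ne0$, let $d$ be the right side of (4.7) minus the left side. Add to $Q$ the matrix

$$
\frac{dw^\top+wd^\top}{|w|^2}-\frac{(d\cdot w)\,ww^\top}{|w|^4}.
$$

This correction is small, rational and $\Gamma$-invariant. It enforces the equation in question and does not affect the other.

Prescribing these gradients and Hessians, together with total mass one, is a rational linear system for $r$. It has full row rank and is arbitrarily close to the system (4.5) solved by the masses of Step 2. So it has a rational solution arbitrarily close to those masses, and this solution is positive. Averaging it over $\Gamma$ preserves the equations.

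Properties (a)–(d) persist. The sequences $\tilde x^k$ give the new points $s_\mu$, and the sequences $\tilde t^k$ show that $\Lambda=\lambda$ exactly. $\square$

### 4.3 The reduction

Fix the data of Lemma 4.2, with $r$ and $c$ normalized.

**Lemma 4.3.** *There are rational $\varepsilon_1,\delta_2>0$ with the following property. For $\varepsilon=2^{-\nu}\varepsilon_1$, every $\varepsilon$-orbit of $G$ from $s[\nu]$ converges to $s^\star$ if $\nu\in\mathcal H$, and satisfies $|x^k-x^\star|\ge\delta_2$ for all $k\ge0$ otherwise.*

*Proof.* Since $G$ is Lipschitz, $(s^{Nt})_t$ is a $C_2\varepsilon$-orbit of $\Psi$ for a constant $C_2$. So Lemma 4.1 applies when $\varepsilon_1$ is small.

If $\nu\notin\mathcal H$, then all $s^k$ are within $O(\varepsilon)$ of the compact set $\bigcup_{0\le k<N}G^k(B)$. Property (b) gives $\delta_2$.

If $\nu\in\mathcal H$, then the orbit meets the compact set $B\cap\{\Phi_1\ge4\}$. By (c), $G$ is a contraction on a ball around $s^\star$ in a suitable norm, and a fixed iterate of $G$ maps that compact set into the ball of half the radius. For small $\varepsilon_1$, the orbit enters the ball and stays there. It converges because its errors tend to zero. $\square$

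**Theorem 4.4 (Undecidability for (BDRS-MS)).** *There are an integer $\hat n$, a rational $\beta_0>0$, and an algorithm that maps each positive integer $\nu$ to a positive $\hat n\times\hat n$ integer matrix $M_\nu$, with the following property. Run (BDRS-MS) with $X^0=M_\nu$, $r=c=\mathbf 1/\hat n$ and $v^{-1}=\mathbf 1$.*

1. *If $\nu\in\mathcal H$, then $X^k$ converges to the feasible scaling of $M_\nu$.*
2. *If $\nu\notin\mathcal H$, then $X^k$ does not converge, and $\|X^k\mathbf 1-r\|_\infty\ge\beta_0$ for all $k\ge1$.*

*Convergence is therefore undecidable. All $M_\nu$ are column scalings of one matrix, so they have the same feasible scaling.*

*Proof.* Apply Lemma 2.2 to the fixed rational data. This determines $\hat n$ and $\hat K$. The state $s[\nu]$ can be computed to any precision, since the coordinates involve only the fixed integers $A$ and $T$. By the last formula in the proof of Lemma 2.2, we can compute rational $q',q''$ for which the state (2.1) is within $2^{-\nu}\varepsilon_1$ of $s[\nu]$. Multiply both by a common integer so that $M_\nu=\hat K\operatorname{diag}(\hat q^0)$ is integral.

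By (2.2), the fixed point for $\hat K$ is the block-constant copy of the fixed point for $K$. Both claims now follow from Lemmas 4.3, 2.2 and 2.1. $\square$

**Corollary 4.5.** *Consider positive $\hat n\times\hat n$ integer matrices, with uniform marginals and the standard initialization.*

1. *The matrices on which (BDRS-MS) fails cannot be enumerated by an algorithm. Thus every sound, algorithmically checkable system of certificates for nonconvergence misses some counterexample.*
2. *No computable function of $M$ bounds, for all convergent runs, the first $k\ge1$ with $\|X^k\mathbf 1-r\|_\infty<\beta_0$.*

*Proof.* The set $\mathcal H$ is enumerable. An enumeration in part 1 would also enumerate its complement and so decide it. A bound in part 2 would decide $\mathcal H$ by finitely many iterations in rational arithmetic. $\square$

## 5 Undecidability for (BDRS-OT)

The block lifting in [11] places the matrix scaling counterexample in an infeasible initial plan. We encode $M_\nu$ in the cost instead, so that the initial plan is feasible and uniform.

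Write $M=M_\nu$ and $L=1+\max_{ij}M_{ij}$, and let $\bar C$ be a positive integer. Define a cost matrix $C_\nu$ of size $\hat nL\times\hat nL$. Its $(i,j)$ block is an $L\times L$ circulant with $M_{ij}$ zeros in each row and column, and with all other entries equal to $\bar C$.

**Theorem 5.1 (Undecidability for (BDRS-OT)).** *Fix $\eta>0$. One can compute $\bar C$ from $\nu$ so that (BDRS-OT) with cost $C_\nu$, uniform marginals, $X^0=rc^\top$ and $v^{-1}=\mathbf 1$ behaves as follows. If $\nu\in\mathcal H$, then $X^k$ converges to an optimal plan. If $\nu\notin\mathcal H$, then $X^k$ does not converge, and none of its limit points is feasible.*

*Proof.* Put $\rho=e^{-\bar C/\eta}$. Every row and column of the $(i,j)$ block of $H^{k+1}$ sums to the $(i,j)$ entry of

$$
M^{(k)}=M+\rho^{k+1}(L\mathbf 1\mathbf 1^\top-M).
$$

By induction, the vectors in (1.1) are constant on blocks. Their values, together with the block sums of $X^k$, satisfy (1.1) for the kernels $M^{(k)}$ and uniform marginals, started from $q^{-1}=q^0=\mathbf 1$.

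Multiply these column scalings by $\hat q^0$. We obtain a sequence $\hat q^k$ with $\hat q^{-1}=\hat q^0$ that satisfies (1.1) for the kernels $\hat K_k=M^{(k)}\operatorname{diag}(1/\hat q^0)$. Entrywise,

$$
\hat K\le\hat K_k\le(1+L\rho^{k+1})\hat K.
$$

Define $q^0,z^0$ by (2.1), and set $q^{k+1}=S_K(\bar z^k)$, where $\bar z^k$ lists the block averages of $\hat z^k$. By (2.2) and the bounds on $\hat K_k$, the entries of $\log\hat q^{k+1}$ on block $j$ are within $L\rho^{k+1}$ of $\log q_j^{k+1}$. Hence $\bar z^0=z^0$, and for $k\ge1$,

$$
\Big\|\log\bar z^k-\log\frac{(q^k)^2}{q^{k-1}}\Big\|_\infty\le3L\rho^{k/2}.
$$

The corresponding states therefore satisfy $s^1=G(s^0)$ and $|s^{k+1}-G(s^k)|\le C_3L\rho^{k/2}$ for $k\ge1$, with a fixed integer $C_3$.

Let $\varepsilon=2^{-\nu}\varepsilon_1<1$. Using a fixed integer upper bound for $\eta$, compute $\bar C$ so that $\sqrt\rho\le\varepsilon^3/(C_3L)$. The errors are then at most $\varepsilon^{3k}\le\varepsilon^{k+2}$. So $s^k$ is an $\varepsilon$-orbit of $G$ from $s[\nu]$.

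If $\nu\notin\mathcal H$, then Lemmas 4.3 and 2.1 show that the block sums of $X^k$ do not converge and have no feasible limit point. The same follows for $X^k$.

If $\nu\in\mathcal H$, then the normalized scalings converge. The matrices $H^{k+1}$ tend to the indicator of the zero entries of $C_\nu$, which has no zero row or column. By (1.1), $X^k$ converges to a matrix of cost zero. The block sums of this limit are feasible by Lemma 2.1, and its row and column sums are constant within blocks. It is therefore feasible and optimal. $\square$

This is consistent with [6]. That result takes $\eta$ large relative to the cost, whereas here $\bar C/\eta$ is large.

## 6 Conclusions

BDRS for matrix scaling can approximate any smooth map, and suitable rational data make it simulate a universal counter machine for all time. Its convergence is consequently undecidable for doubly stochastic scaling and for assignment problems, both with the standard initialization. Sufficient conditions such as those in [10, 8, 6] may be improved, but no decidable condition characterizes the convergent runs.

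Our matrices are very large, and we have not estimated $\hat n$. The $3\times3$ case and the best cross-ratio bound, both left open in [8], are not settled here. We also do not know whether it is decidable that given data $(M,r,c)$ yield convergence from *every* auxiliary initialization.

## AI Usage Disclosure

This paper was produced by an AI system. No proof depends on machine computation.
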